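# Compound Multiple Access Channels on Which Random Coding Is Optimal up to a Constant Factor, Even with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Luo bounded the error probability of random codes in random multiple access over a compound channel. This paper gives converse bounds that hold for all codes and all codeword lengths, with or without noiseless feedback. We start from any finite $K$-user channel that is regular, meaning that the inputs act on the noise as an abelian group. The receiver observes the output and a randomly scrambled copy of it, in an unknown order, and must decode all users. Every member of this compound set is equivalent to the original channel. We show that the minimum error probability on the set equals the random coding union bound up to a factor that depends only on $K$. The reliability function, with or without feedback, is therefore the random coding exponent at all positive rates. For one user at low rates, we determine the minimum error probability up to a factor $1+o(1)$ and show that an informed receiver does exponentially better. On a second compound set, where collisions must be detected, the dependence testing bound is tight up to a factor that depends only on $K$ and the number of rate options. On both sets the exponent of Wang and Luo is optimal.

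**Index Terms:** compound channel, converse bound, feedback, finite codeword length, random access

## I. Introduction

In a slotted random access system each user picks its own rate, and the receiver either recovers the messages or declares a collision [2]. Wang and Luo [1] studied this system when the channel is an unknown member of a known set. Using independently drawn codebooks, they obtained a system error exponent with two kinds of terms, one for confusing two codewords and one for missing a collision. Related achievability bounds appear in [3]–[6]. These bounds do not say how much better other codes could be.

A footnote in [1] raises a second question: does a conventional receiver, which never reports collisions, also lose error exponent by not knowing the channel? For random codebooks on a single-user memoryless channel it does not [7]–[9]. The question therefore concerns the best codes. At low rates these outperform random codes through expurgation [10], shared linear structure [11] or feedback [12], and the reliability function of a compound channel is unknown in general [13].

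The closest earlier result is due to Moeini, Dalai and Guillén i Fàbregas [14]. They constructed a family of single-user channels on which no sequence of codes attains all the expurgated exponents. Channel-independent decoding of expurgated codes is also studied in [15], and the zero-error problem in [16]. Losses from not knowing the channel have been found for erasure decoding [17] and for classical-quantum channels [18].

The problem treated here differs from these in two ways. First, we determine the minimum error probability itself, up to a constant factor, for any number of users and any codeword length. Second, the transmitters may use feedback. A converse must then cover encoders that watch the receiver's uncertainty about the channel and try to remove it.

We attach to each regular multiple access channel a finite compound set of equivalent channels. On this set, no code improves on the random coding union (RCU) bound [19], [20] by more than a constant factor (Theorem 1). This gives the reliability function at all positive rates, including those below the critical rate. For one user at low rates we also find the exact leading constant (Theorem 2). The penalty anticipated in [1] thus exists, and it can consume the whole gain from expurgation, structure and feedback. Theorem 3 treats collision detection and shows that the second kind of term in [1] can also be exact.

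The main new step is a submartingale inequality. It shows that feedback cannot keep the true output and its scrambled copy from both looking like codewords. The other tools are known:

- Feedback does not change the law of a likelihood ratio on a symmetric channel [21].
- Our decoder merges two rankings, as in [8].
- The converse in Theorem 3 is the hypothesis testing argument of [19], which is used to separate codewords from noise in [22]. See also [23] for joint channel detection and decoding.

Our results concern the compound sets constructed below and a receiver that decodes all users. They do not assert that the bound of [1] is tight on every compound set.

## II. Multiple Access over a Scrambled Compound Channel

Consider $K$ users and a slot of $N$ symbols. User $k$ chooses a rate $r_k$ from a finite set of positive rates, and one of $\lfloor e^{Nr_k}\rfloor$ messages. The channel is a memoryless channel from a finite set and is fixed during the slot. The receiver knows neither the rates nor the channel.

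As in [1], an operation region $\mathcal R$ is a set of rate vector and channel pairs. Inside $\mathcal R$, any output other than the transmitted messages and rates is an error. Outside $\mathcal R$, a collision report is also acceptable. The system error probability $P_{es}$ is the largest error probability over all messages, rates and channels.

All parties may share a random variable $\theta$ that is independent of everything else. In a code without feedback, the codeword of user $k$ is any function of $\theta$ and of that user's message and rate. In a code with feedback, each symbol may also depend on all earlier channel outputs. Let $P^*$ and $P^*_{\rm fb}$ be the infima of $P_{es}$ over these two classes of codes and over all decoders. Clearly $P^*_{\rm fb}\le P^*$.

Throughout, $S$ ranges over the nonempty subsets of $\{1,\dots,K\}$, and $r(S)=\sum_{k\in S}r_k$. Our $S$ is the complement of the set $\mathcal S$ in [1]. Write $\langle\cdot\rangle_S$ and $\langle\cdot\rangle_{\bar S}$ for averages over uniform inputs of the users in $S$ and outside $S$. For uniform inputs, the two terms of [1] are

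$$E_m=\sup_{0<\rho,\,s\le1}\Big\{-\rho\,\tilde r(S)-\log\sum_y\Big\langle\langle V^{1-s}\rangle_S\,\langle\tilde V^{s/\rho}\rangle_S^{\rho}\Big\rangle_{\bar S}\Big\},\tag{1}$$

$$E_i=\sup_{\rho,s>0,\ \rho+s\le1}\Big\{-\rho\,r(S)-\log\sum_y\Big\langle\langle V^{s/(s+\rho)}\rangle_S^{s+\rho}\,\langle V'\rangle_S^{1-s}\Big\rangle_{\bar S}\Big\}.\tag{2}$$

Here $V,\tilde V,V'$ are channels evaluated at $(y|x)$. The exponent of [1, Corollary 1], which we call $E_{\rm WL}$, is the minimum of (1) and (2) over all $S$, all $(r,V),(\tilde r,\tilde V)\in\mathcal R$ and all $(r',V')\notin\mathcal R$.

We call a channel $W$ *regular* if it has the following form. Each input alphabet $\mathcal X_k$ is a finite abelian group. The product $\mathcal X=\prod_k\mathcal X_k$ acts on the finite output alphabet $\mathcal Y$, and we write the action as $y+x$. On input $x\in\mathcal X$ the output is

$$Y=Z+x,$$

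where the noise $Z$ is i.i.d. with law $p$ on $\mathcal Y$. Examples include binary-input output-symmetric channels and modulo-additive multiple access channels.

Let $\mathcal X_S$ be the subgroup of inputs that vanish outside $S$. Let $U_S$ be uniform on $\mathcal X_S$, and let $p_S$ be the law of $Z+U_S$. Thus $p_S$ is the average of $p$ over each orbit of $\mathcal X_S$. Bold letters denote sequences of length $N$, and $p(\mathbf z)=\prod_ip(z_i)$.

The *scrambled compound set* $\mathcal W$ has two channels for each $S$, both with output $(Y_1,Y_2)\in\mathcal Y^2$:

$$W_{S,1}:\ (Y_1,Y_2)=(Y,\;Y+U_S),\qquad W_{S,2}:\ (Y_1,Y_2)=(Y+U_S,\;Y).\tag{3}$$

A fresh $U_S$ is drawn for each symbol. Each member of $\mathcal W$ is equivalent to $W$, because one branch is the output of $W$ and the other is generated from it without reference to the input. In the language of [1, Section III], $\mathcal W$ describes an undecoded interferer that hits one of two branches.

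In this section $\mathcal R$ contains all rate vectors and all channels of $\mathcal W$. Let $M_k$ be the total number of message and rate pairs of user $k$, and let $M_S=\prod_{k\in S}M_k$. Define

$$q_S(\mathbf z)=\Pr\{p(\mathbf z+\mathbf U_S)\ge p(\mathbf z)\},\qquad B_S=\Big(1-\frac1{M_S}\Big)\,\mathbb E\big[\min\{1,\,M_S\,q_S(\mathbf Z)\}\big].\tag{4}$$

The quantity $B_S$ is the RCU bound of the known channel $W$ for the users in $S$, with its usual cap of $1$ lowered to $1-1/M_S$.

**Theorem 1.** *Let $W$ be a regular $K$-user channel. On the compound set $\mathcal W$, for every $N$ and all $M_1,\dots,M_K$,*

$$\frac12\max_SB_S\;\le\;P^*_{\rm fb}\;\le\;P^*\;\le\;2\sum_SB_S.\tag{5}$$

*The upper bound is achieved by independent uniform codebooks. The lower bound $B_S/2$ already holds for the error probability averaged over the messages and over the two channels $W_{S,1},W_{S,2}$. It still holds if the users in $S$ cooperate and know which of these two channels is in force.*

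The proof is given in Appendix A. The two sides of (5) differ by a factor of at most $4(2^K-1)$.

The constant $1/2$ cannot be increased. For a noiseless binary channel with one user and $M\le2^N$ messages, the lower bound is $(M-1)2^{-N-1}$. It is attained by distinct codewords, with a fair coin deciding when both branches are codewords. A receiver that knew the channel would make no errors.

Gallager's functions [24] of $W$ under uniform inputs are

$$E_{0,S}(\rho)=-\log\sum_{z\in\mathcal Y}\Big(\mathbb E\,p(z+U_S)^{1/(1+\rho)}\Big)^{1+\rho}.\tag{6}$$

**Corollary 1.** *In the setting of Theorem 1, let $r_k>0$ be the largest rate of user $k$. Then*

$$\lim_{N\to\infty}-\frac1N\log P^*_{\rm fb}=\lim_{N\to\infty}-\frac1N\log P^*=\min_S\max_{0\le\rho\le1}\big[E_{0,S}(\rho)-\rho\,r(S)\big]=E_{\rm WL}.\tag{7}$$

The proof is given in Appendix B.

Regularity places little restriction on the functions (6), as the following dithering construction shows (compare [25]). Take any finite $K$-user channel $W_0$ and any input distributions $P_1,\dots,P_K$ with rational values. Choose cyclic groups $\mathcal X_k$ and maps $\varphi_k$ that carry the uniform law to $P_k$. Let $A$ be uniform on $\mathcal X$, and draw $Y_0$ from $W_0(\cdot|\varphi_1(A_1),\dots,\varphi_K(A_K))$. Put $Z=(Y_0,A)$ and $(y_0,a)+x=(y_0,a+x)$.

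This channel is regular, and substitution in (6) gives the Gallager functions of $W_0$ under $P_1\times\dots\times P_K$. So, for rational input distributions, no achievability theorem that depends on the members of a compound set only through their Gallager functions can improve on (7).

We next sharpen Theorem 1 for one user, and drop the subscript $S$. Define

$$\pi_N=\Pr\{p(\mathbf Z+\mathbf U)>p(\mathbf Z)\}+\tfrac12\Pr\{p(\mathbf Z+\mathbf U)=p(\mathbf Z)\}.$$

This is the error probability of two random codewords on $W$. Gallager's expurgated function for uniform inputs is

$$E_x(\rho)=-\rho\log\mathbb E\big[b(U)^{1/\rho}\big],\qquad b(u)=\sum_z\sqrt{p(z)p(z+u)}.$$

Let $R_*=\min\{E_0'(1),E_x'(1)\}$.

**Theorem 2.** *Let $W$ be a regular single-user channel of positive capacity. Then $R_*>0$. For $0<R<R_*$ and $M=\lfloor e^{NR}\rfloor$ messages, the compound set $\mathcal W$ has*

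$$P^*_{\rm fb}=(1+o(1))\,M\pi_N,\qquad P^*=(1+o(1))\,M\pi_N.\tag{8}$$

*Both have exponent $E_0(1)-R$. A receiver that knows which of the two channels is in force achieves a strictly larger exponent without feedback.*

The proof is given in Appendix C.

For a binary symmetric channel with crossover probability $\epsilon$, one branch of $\mathcal W$ carries the signal and the other carries coin flips. As $R\to0$, an informed receiver achieves the exponent $-\frac14\log(4\epsilon(1-\epsilon))$. An uninformed receiver is held to $\log2-\log\big(1+2\sqrt{\epsilon(1-\epsilon)}\big)$, even if the transmitter has feedback and knows the channel. The ratio of the two exponents is unbounded as $\epsilon\to0$.

## III. Collision Detection over a Regular Channel

The term $E_i$ played no part in Section II, because no pair lay outside $\mathcal R$. We now give a compound set on which it is exact.

Let $W$ be regular. For nonempty $T$, let $W_T$ be the channel with the single output $Y+U_T$. It describes a collision that wipes out the users in $T$. Put $W_\emptyset=W$. The compound set is $\{W_T:T\subseteq\{1,\dots,K\}\}$. The operation region is $\mathcal R=\mathcal R_0\times\{W\}$, where $\mathcal R_0$ is any nonempty set of rate vectors.

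Let $M_S(r)=\prod_{k\in S}\lfloor e^{Nr_k}\rfloor$, and define the dependence testing bound [19]

$$C_S(r)=\sum_{\mathbf z}\min\big\{p(\mathbf z),\,(M_S(r)-1)\,p_S(\mathbf z)\big\}.\tag{9}$$

**Theorem 3.** *In this setting, suppose that every rate option has at least two messages. Then*

$$\frac12\max_{r\in\mathcal R_0}\max_SC_S(r)\;\le\;P^*_{\rm fb}\;\le\;P^*\;\le\;2\sum_{r\in\mathcal R_0}\sum_SC_S(r).\tag{10}$$

*Proof.* For the lower bound, fix $r\in\mathcal R_0$, $S$, $\theta$ and the messages outside $S$. Let $m$ index the $M=M_S(r)$ message tuples of $S$. Let $D_m$ be the set of outputs on which the decoder returns the corresponding full tuple.

Let $P_m$ be the output law under $W$. Under $W_S$ the output law $\Pi$ does not depend on $m$, even with feedback. For each $m$, the substitution $z_i=y_i-x_i(m,y^{i-1})$ is a bijection of $\mathcal Y^N$ under which $P_m(\mathbf y)=p(\mathbf z)$ and $\Pi(\mathbf y)=p_S(\mathbf z)$.

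Under $W_S$, landing in $D_m$ is an error for each of the other $M-1$ tuples. The average error probabilities under $W$ and $W_S$ therefore sum to at least

$$\frac1M\sum_m\big[P_m(D_m^c)+(M-1)\Pi(D_m)\big]\ge C_S(r).$$

Averaging over $\theta$ and the remaining messages gives $2P_{es}\ge C_S(r)$.

For the upper bound, draw independent uniform codebooks. Call a tuple with rates $\tilde r\in\mathcal R_0$ and input $\tilde{\mathbf x}$ admissible if

$$p(\mathbf y-\tilde{\mathbf x})>(M_S(\tilde r)-1)\,p_S(\mathbf y-\tilde{\mathbf x})\quad\text{for every }S.\tag{11}$$

The decoder returns the admissible tuple if there is exactly one, and otherwise reports a collision.

Inside $\mathcal R$, the true tuple violates (11) for a given $S$ with probability equal to the part of the sum (9) in which the minimum is $p(\mathbf z)$, ties included.

Now let the channel be any $W_T$, and take a false tuple that differs from the true one exactly on $S'$. Assign it to $S=S'\cup T$. Then $\mathbf y-\tilde{\mathbf x}$ has law $p_S$. At most $M_S(\tilde r)\le2(M_S(\tilde r)-1)$ false tuples with rates $\tilde r$ are assigned to $S$, since they all agree with the true tuple outside $S$. The probability that one of them is admissible is thus at most twice the remaining part of the sum $C_S(\tilde r)$. Adding these bounds proves (10). ∎

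Define $F_S(\rho)=-\log\sum_{z:\,p(z)>0}p(z)^{1-\rho}p_S(z)^\rho$.

**Corollary 2.** *In the setting of Theorem 3, both $P^*_{\rm fb}$ and $P^*$ have the exponent*

$$\min_{r\in\mathcal R_0}\min_S\max_{0\le\rho\le1}\big[F_S(\rho)-\rho\,r(S)\big]=E_{\rm WL}.\tag{12}$$

The proof is given in Appendix B.

## IV. Conclusions

For every regular multiple access channel we constructed two compound sets on which independent uniform codebooks are optimal up to a constant factor, at every codeword length and against all feedback codes. One set makes the decoding term of Wang and Luo's exponent exact, and the other makes their collision term exact. Any improvement of that exponent must therefore use further properties of the compound set. We have not treated a receiver that decodes only some of the users.

## Appendix

### A. Proof of Theorem 1

For the lower bound, fix $S$ and write $M=M_S$. Fix $\theta$ and the messages of the users outside $S$. Let $m$ index the message tuples of $S$, and let $j\in\{1,2\}$ index the channels $W_{S,j}$.

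At time $i$, the input $x_i(m,j)\in\mathcal X_S$ of the users in $S$ is an arbitrary function of $m$, $j$ and the past outputs. The input $x_i'$ of the other users is a function of the past outputs alone. Let $\hat m$ be the decoder's estimate of $m$.

**Step I: A reference law.**

Let $O_i$ be the orbit of $Z_i$ under $\mathcal X_S$. The sequence $\mathbf O$ is independent of $(m,j)$. We condition on $\mathbf O=\mathbf o$ until the end of Step IV.

Replace the outputs by $\tilde Y_{j,i}=Y_{j,i}-x_i'$. This is a causal bijection that does not depend on $(m,j)$, and both $\tilde Y_{1,i}$ and $\tilde Y_{2,i}$ lie in $o_i$. Under hypothesis $(m,j)$ and given the past:

- $\tilde Y_{j,i}-x_i(m,j)$ has law $p$ conditioned on $o_i$;
- the other branch is uniform on $o_i$ and independent of branch $j$.

Let $\mathsf Q$ be the law under which all $2N$ symbols $\tilde Y_{j,i}$ are independent and uniform on their orbits. With $\ell=p/p_S$, the likelihood ratio of hypothesis $(m,j)$ with respect to $\mathsf Q$ is

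$$A_{m,j}=\prod_{i=1}^N\ell\big(\tilde Y_{j,i}-x_i(m,j)\big).$$

Let $\check Z_1,\dots,\check Z_N$ be independent, with $\check Z_i$ uniform on $o_i$. Put

$$\Lambda=\prod_i\ell(\check Z_i),\qquad\beta(t)=\Pr\{\Lambda>t\}.$$

Under $\mathsf Q$ and given the past, the two symbols $\tilde Y_{j,i}-x_i(m,j)$, $j=1,2$, are independent and uniform on $o_i$, whatever the inputs are. Hence, for each $m$, the ratios $A_{m,1}$ and $A_{m,2}$ are independent copies of $\Lambda$.

**Step II: Counting errors at one likelihood level.**

Let $\varepsilon(\mathbf o)$ be the error probability averaged over the $2M$ hypotheses. Then

$$2M\varepsilon(\mathbf o)\ge\int_0^\infty\mathbb E_{\mathsf Q}\Big[\sum_{m,j}\mathbf 1\{A_{m,j}>t\}\,\mathbf 1\{\hat m\ne m\}\Big]dt.\tag{13}$$

Fix $t$. Let $f_j$ be the number of $m$ with $A_{m,j}>t$. Let $d$ be the number of $m$ for which both ratios exceed $t$.

The decision $\hat m$ removes at most one of the $f_1+f_2$ hypotheses from the sum, unless $\hat m$ is counted by $d$, in which case it removes two. So the sum in (13) is at least

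$$(f_1+f_2-1)^+-d=f_1+f_2-1+(1-f_1)^+(1-f_2)^+-d.\tag{14}$$

The equality holds because $f_1$ and $f_2$ are nonnegative integers. With $\mu=M\beta(t)$, Step I gives $\mathbb E_{\mathsf Q}f_j=\mu$ and $\mathbb E_{\mathsf Q}d=\mu^2/M$.

**Step III: Bounding the effect of feedback.**

With feedback, $f_1$ and $f_2$ are in general dependent. We show that nevertheless

$$\mathbb E_{\mathsf Q}\big[(1-f_1)^+(1-f_2)^+\big]\ge\big((1-\mu)^+\big)^2.\tag{15}$$

Let $\mathcal F_i$ be generated by both branches up to time $i$. Define the martingales $G_{j,i}=\mathbb E_{\mathsf Q}[f_j\mid\mathcal F_i]$, which start at $\mu$ and end at $f_j$.

Let $A^{(i)}_{m,j}$ be the product of the first $i$ factors of $A_{m,j}$. By Step I, the conditional law of the remaining factors does not depend on the past. Hence

$$G_{j,i}=\sum_mh_i\big(A^{(i)}_{m,j}\big),\qquad h_i(a)=\Pr\Big\{a\prod_{n>i}\ell(\check Z_n)>t\Big\}.$$

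The inputs at time $i$ are $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, therefore, $G_{1,i}$ depends only on $\tilde Y_{1,i}$ and $G_{2,i}$ depends only on $\tilde Y_{2,i}$. So they are conditionally independent. Jensen's inequality for the convex function $(1-g)^+$ gives

$$\mathbb E_{\mathsf Q}\Big[\prod_{j=1}^2(1-G_{j,i})^+\,\Big|\,\mathcal F_{i-1}\Big]=\prod_{j=1}^2\mathbb E_{\mathsf Q}\big[(1-G_{j,i})^+\,\big|\,\mathcal F_{i-1}\big]\ge\prod_{j=1}^2(1-G_{j,i-1})^+.$$

The product is thus a submartingale, which proves (15).

**Step IV: Integrating over the levels.**

By (14) and (15), the integrand in (13) is at least

$$2\mu-1+\big((1-\mu)^+\big)^2-\frac{\mu^2}M\;\ge\;\Big(1-\frac1M\Big)\mu\min\{1,\mu\}.$$

For $\mu\le1$ the two sides are equal. For $1\le\mu\le M$ their difference is $(\mu-1)(1-\mu/M)\ge0$. Therefore

$$\varepsilon(\mathbf o)\ge\frac12\Big(1-\frac1M\Big)\int_0^\infty\beta(t)\min\{1,M\beta(t)\}\,dt.\tag{16}$$

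The integral equals $\mathbb E\int_0^\Lambda\min\{1,M\beta(t)\}\,dt$. Since $p_S$ is constant on orbits, $q_S(\check{\mathbf Z})$ is the conditional probability that an independent copy of $\Lambda$ is at least $\Lambda$. Hence $\beta(t)\ge q_S(\check{\mathbf Z})$ for $t<\Lambda$, and the integral is at least

$$\mathbb E\big[\Lambda\min\{1,Mq_S(\check{\mathbf Z})\}\big]=\mathbb E\big[\min\{1,Mq_S(\mathbf Z)\}\,\big|\,\mathbf O=\mathbf o\big].$$

Averaging over $\mathbf O$, $\theta$ and the messages outside $S$ shows that the average error probability is at least $B_S/2$. The maximal error probability $P_{es}$ is no smaller.

**Step V: The upper bound.**

Draw all codeword symbols independently and uniformly. Decode to the message tuple $w$ that maximizes $\max_jp(\mathbf y_j-\mathbf x(w))$.

Suppose the channel is $W_{T,j}$ and condition on $\mathbf Z$. The true tuple has score at least $p(\mathbf Z)$. An error therefore requires a false tuple whose likelihood in some branch is at least $p(\mathbf Z)$. Take a false tuple $w'$ that differs from the true one exactly on $S'$.

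- In the unscrambled branch, $\mathbf y-\mathbf x(w')$ is distributed as $\mathbf Z+\mathbf U_{S'}$. Assign this tuple and branch to $S=S'$.
- In the scrambled branch, it is distributed as $\mathbf Z+\mathbf U_{S'\cup T}$. Assign this tuple and branch to $S=S'\cup T$.

A pair assigned to $S$ reaches the level $p(\mathbf Z)$ with probability $q_S(\mathbf Z)$. Its tuple agrees with the true one outside $S$, so at most $2(M_S-1)$ pairs are assigned to $S$. Consequently,

$$P_{es}\le\sum_S\mathbb E\big[\min\{1,2(M_S-1)q_S(\mathbf Z)\}\big]\le2\sum_SB_S.$$

The last step uses $2(1-1/M_S)\ge1$ when $M_S\ge2$. Terms with $M_S=1$ vanish. ∎

### B. Proofs of Corollaries 1 and 2

*Corollary 1.* We first find the exponent of $B_S$. The calculation is classical [26], and we include it for completeness.

Markov's inequality gives $q_S(\mathbf z)\le\mathbb E\big[(p(\mathbf z+\mathbf U_S)/p(\mathbf z))^{1/(1+\rho)}\big]$. Together with $\min\{1,a\}\le a^\rho$, this yields

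$$B_S\le M_S^\rho\,e^{-NE_{0,S}(\rho)},\qquad0\le\rho\le1.$$

For the reverse bound, let $\nu$ be a type supported on the support of $p$, and let $\nu_S$ be its average over orbits. The size of a type class [7] gives, for every $\mathbf z$ of type $\nu$,

$$\Pr\{\mathbf Z\text{ has type }\nu\}\ge\frac{e^{-ND(\nu\|p)}}{(N+1)^{|\mathcal Y|}},\qquad q_S(\mathbf z)\ge\Pr\{\mathbf z+\mathbf U_S\text{ has type }\nu\}\ge\frac{e^{-ND(\nu\|\nu_S)}}{(N+1)^{|\mathcal Y|}}.\tag{17}$$

Both divergences are continuous and convex in $\nu$, and $M_S=e^{Nr(S)+o(N)}$. By the minimax theorem, the exponent of $B_S$ is at most

$$\min_\nu\Big\{D(\nu\|p)+\big[D(\nu\|\nu_S)-r(S)\big]^+\Big\}=\max_{0\le\rho\le1}\min_\nu\big\{D(\nu\|p)+\rho D(\nu\|\nu_S)-\rho r(S)\big\}.$$

Let $\alpha(z)=\mathbb E\,p(z+U_S)^{1/(1+\rho)}$ and $\Gamma=e^{-E_{0,S}(\rho)}$. Choose $\nu=p^{1/(1+\rho)}\alpha^\rho/\Gamma$. Then $\nu_S=\alpha^{1+\rho}/\Gamma$, and $(\nu/p)(\nu/\nu_S)^\rho=1/\Gamma$ on the support of $p$. Hence

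$$D(\nu\|p)+\rho D(\nu\|\nu_S)=E_{0,S}(\rho).\tag{18}$$

The two bounds on the exponent of $B_S$ agree. Theorem 1 now gives the first two equalities in (7).

It remains to evaluate $E_{\rm WL}$, which here has no $E_i$ terms. Every member of $\mathcal W$ is $W$ times a kernel that does not depend on the input, so it has the Gallager functions (6). Put $s=\rho/(1+\rho)$ in (1). Hölder's inequality bounds the sum in (1) by $e^{-E_{0,S}(\rho)}$ for every pair $V,\tilde V\in\mathcal W$. So $E_{\rm WL}$ is at least the exponent in (7).

For $V=\tilde V$ and any $s$, Hölder's inequality also gives

$$\langle V^{1-s}\rangle_S\,\langle V^{s/\rho}\rangle_S^\rho\ge\langle V^{1/(1+\rho)}\rangle_S^{1+\rho}.$$

Taking $\tilde r$ to be the vector of largest rates gives the reverse inequality. ∎

*Corollary 2.* The inequality $\min\{a,b\}\le a^{1-\rho}b^\rho$ gives $C_S(r)\le M_S(r)^\rho e^{-NF_S(\rho)}$. Keeping one type in (9) and applying the minimax theorem bounds the exponent of $C_S(r)$ from above by

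$$\min_\nu\max\big\{D(\nu\|p),\,D(\nu\|p_S)-r(S)\big\}=\max_{0\le\rho\le1}\big[F_S(\rho)-\rho r(S)\big].$$

By Theorem 3, the left side of (12) is the exponent of both $P^*_{\rm fb}$ and $P^*$.

To evaluate $E_{\rm WL}$, take $0<\rho<1$ and $V=\tilde V=W$. With $s=\rho$, the sum in (1) is $e^{-F_S(\rho)}$. With $s=1-\rho$ and $V'=W_T$, the sum in (2) is $e^{-F_{S\cup T}(\rho)}$. Since $r(S)\le r(S\cup T)$, every term of $E_{\rm WL}$ is at least the left side of (12).

Conversely, let $V'=W_S$ and $\ell=p/p_S$. The average of $\ell$ over an orbit of positive probability is $1$. Hölder's inequality then gives, for $s+\rho\le1$,

$$\big(\mathbb E\,\ell(z+U_S)^{s/(s+\rho)}\big)^{s+\rho}\ge\mathbb E\,\ell(z+U_S)^{1-\rho}.$$

Multiplying by $p_S(z)$ and summing over $z$ shows that the sum in (2) is at least $e^{-F_S(\rho)}$ for every $s$. This proves (12). ∎

### C. Proof of Theorem 2

Positive capacity implies $E_0'(1)>0$ [10, Theorem 5.6.3]. It also implies that $b$ is not constant, since $b(0)=1$ and $b(u)<1$ for some $u$. Direct calculation shows that $E_x(1)=E_0(1)$, and that $E_x'(1)$ is the divergence of $b/\sum_ub(u)$ from the uniform law. Hence $R_*>0$.

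We have $\frac12\mathbb E\,q(\mathbf Z)\le\pi_N\le\mathbb E\,q(\mathbf Z)$. The Markov bound of Appendix B, together with (17) and (18) at $\rho=1$, therefore gives

$$\pi_N=e^{-NE_0(1)+o(N)}.\tag{19}$$

**Step I: The lower bound.**

We use the notation of Appendix A. If $\Lambda'$ is an independent copy of $\Lambda$, then

$$\int_0^\infty\beta(t)^2dt=\mathbb E\min\{\Lambda,\Lambda'\}=2\,\mathbb E\big[\Lambda\big(\mathbf 1\{\Lambda'>\Lambda\}+\tfrac12\mathbf 1\{\Lambda'=\Lambda\}\big)\big].$$

The average of this expression over $\mathbf O$ is $2\pi_N$.

Let $\delta>0$ and $c=2+\delta$. The function $g(u)=\beta(u^c)$ is nonincreasing, so $ug(u)\le\int_0^ug$. Hence

$$\int_0^\infty\beta(t)^c\,dt=\int_0^\infty c\,g(u)\big(ug(u)\big)^{c-1}du\le\Big(\int_0^\infty g(u)\,du\Big)^c=\big(\mathbb E\,\Lambda^{1/c}\big)^c.$$

By (6), the average of the right side over $\mathbf O$ is $e^{-NE_0(1+\delta)}$.

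Now insert $\beta\min\{1,M\beta\}\ge M(\beta^2-M^\delta\beta^{2+\delta})$ into (16). This gives

$$P^*_{\rm fb}\ge(M-1)\Big(\pi_N-\tfrac12M^\delta e^{-NE_0(1+\delta)}\Big).$$

Since $R<E_0'(1)$, a small enough $\delta$ satisfies $E_0(1+\delta)-\delta R>E_0(1)$. By (19), the subtracted term is then $o(\pi_N)$.

**Step II: The upper bound.**

Gallager's expurgated bound [10, Theorem 5.7.1] states the following. For every $\rho\ge1$ there is a code with $M$ codewords whose maximal error probability on $W$, under maximum likelihood decoding with ties counted as errors, is at most

$$\eta_N=(4M)^\rho e^{-NE_x(\rho)}.$$

Since $R<E_x'(1)$, some $\rho>1$ satisfies $E_x(\rho)-\rho R>E_0(1)-R$. For this $\rho$, (19) shows that $\eta_N$ is exponentially smaller than $M\pi_N$. An informed receiver discards the scrambled branch and achieves $\eta_N$, which proves the last claim of the theorem.

The uninformed receiver uses the same code and maximizes $p(\mathbf y_j-\mathbf x(m))$ over the pairs $(m,j)$. One fair coin decides which branch wins ties between the branches.

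A false message wins in the unscrambled branch with probability at most $\eta_N$. In the scrambled branch, for any false message $m'$ and given $\mathbf Z$, the sequence $\mathbf y-\mathbf x(m')$ is distributed as $\mathbf Z+\mathbf U$. So $m'$ beats the true pair with probability exactly $\pi_N$. Therefore

$$P^*\le(M-1)\pi_N+\eta_N=(1+o(1))M\pi_N.$$

Together with Step I and $P^*_{\rm fb}\le P^*$, this proves (8). ∎

## References

[1] Z. Wang and J. Luo, *Channel Coding in Random Access Communication over Compound Channels*, arXiv:1110.1891, 2011.

[2] J. Luo and A. Ephremides, *A New Approach to Random Access: Reliable Communication and Reliable Collision Detection*, arXiv:0909.0553, 2009.

[3] Z. Wang and J. Luo, *Error Performance of Channel Coding in Random Access Communication*, arXiv:1010.0642, 2010.

[4] J. Luo, *A Generalized Channel Coding Theory for Distributed Communication*, arXiv:1306.1632, 2013.

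[5] Y. Tang, F. Heydaryan, and J. Luo, *Distributed Capacity of A Multiple Access Channel*, arXiv:1805.02558, 2018.

[6] L. Farkas and T. Kói, *Random Access and Source-Channel Coding Error Exponents for Multiple Access Channels*, arXiv:1301.6412, 2013.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, Academic Press, 1981.

[8] M. Feder and A. Lapidoth, *Universal Decoding for Channels with Memory*, IEEE Trans. Inform. Theory, Vol. 44, 1998.

[9] N. Elkayam and M. Feder, *Universal Decoding via the Pairwise Error Probability*, arXiv:2609.27887, 2026.

[10] R. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[11] E. Haim, Y. Kochman, and U. Erez, *Distributed Structure: Joint Expurgation for the Multiple-Access Channel*, IEEE Trans. Inform. Theory, Vol. 63, 2017.

[12] E. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, MIT, 1964.

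[13] B. Shrader and H. Permuter, *Feedback Capacity of the Compound Channel*, arXiv:0711.0705, 2007.

[14] S. A. Moeini, M. Dalai, and A. Guillén i Fàbregas, *The Expurgated Error Exponent is Not Universally Achievable*, preprint (cited from memory).

[15] R. Tamir and N. Merhav, *The MMI Decoder is Asymptotically Optimal for the Typical Random Code and for the Expurgated Code*, arXiv:2007.12225, 2020.

[16] J. Nayak and K. Rose, *Graph Capacities and Zero-Error Transmission over Compound Channels*, IEEE Trans. Inform. Theory, Vol. 51, 2005.

[17] W. Huleihel, N. Weinberger, and N. Merhav, *Erasure/List Random Coding Error Exponents Are Not Universally Achievable*, arXiv:1410.7005, 2014.

[18] K. Watanabe, M. Hayashi, T. Matsuura, and H.-C. Cheng, *Universality Sacrifices Reliability in Classical-Quantum Channel Coding*, arXiv:2610.01941, 2026.

[19] Y. Polyanskiy, H. V. Poor, and S. Verdú, *Channel Coding Rate in the Finite Blocklength Regime*, IEEE Trans. Inform. Theory, Vol. 56, 2010.

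[20] Y. Liu and M. Effros, *Finite-Blocklength and Error-Exponent Analyses for LDPC Codes in Point-to-Point and Multiple Access Communication*, arXiv:2005.06428, 2020.

[21] R. Dobrushin, *An Asymptotic Bound for the Probability of Error of Information Transmission through a Channel without Memory Using Feedback*, Problemy Kibernetiki, Vol. 8, 1962.

[22] D. Wang, V. Chandar, S.-Y. Chung, and G. Wornell, *Error Exponents in Asynchronous Communication*, Proc. IEEE ISIT, 2011.

[23] N. Weinberger and N. Merhav, *Channel Detection in Coded Communication*, arXiv:1509.01806, 2015.

[24] R. Gallager, *A Perspective on Multiaccess Channels*, IEEE Trans. Inform. Theory, Vol. 31, 1985.

[25] J. Hou, P. Siegel, L. Milstein, and H. Pfister, *Capacity-Approaching Bandwidth-Efficient Coded Modulation Schemes Based on Low-Density Parity-Check Codes*, IEEE Trans. Inform. Theory, Vol. 49, 2003.

[26] R. Gallager, *The Random Coding Bound Is Tight for the Average Code*, IEEE Trans. Inform. Theory, Vol. 19, 1973.
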